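# Limit Laws for the Control Energy of Bounded-Degree Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to steer target nodes varies by orders of magnitude from one choice of drivers and targets to another. This has been attributed to the length and number of shortest paths. We study stable random networks with a prescribed bounded degree distribution and fixed self-regulation. Fixed numbers $n_d$ of drivers and $n_t$ of targets are drawn from the giant component, and the size $n$ tends to infinity. When the degrees are not all equal, our first result is that shortest paths carry a polynomially small part of the response. Our second result is that the output Gramian, multiplied by $n^{2/\alpha}\sqrt{\log n}$, converges in law to an explicit positive definite random matrix, where $\alpha$ is determined by a random tree. This gives the whole limiting distribution of the energy. Within this limit, the energy grows exponentially in $n_t/n_d$, at a rate that we identify. Finally, in random regular networks each additional target per driver costs a factor of order $\log n$ instead.

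## 1. Introduction

Whether a network can be steered in practice depends on the energy that the control signals must supply. In target control, signals enter at $n_d$ driver nodes and the final states of $n_t$ target nodes are prescribed. Simulations and approximate calculations indicate that the energy grows exponentially with the number of controlled nodes per driver [2], [3] and with the length of control chains [4]. It also changes greatly between node sets of the same size.

Klickstein and Sorrentino [1] asked where this variance comes from. They solved the infinite path, added parallel shortest paths, and proposed distance and redundancy as the explanation. They noticed that a large spread remains, suspected longer paths, and left the case of many drivers and targets largely open. Exact Gramians are also known for lattices and parallel directed paths [5], [6]. There are general lower bounds on the energy [7], [8], and limiting Gramian spectra for fully driven random networks [9]. To our knowledge, the distribution of the energy has not been determined for a sparse random network with few drivers.

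Here we determine it for stable random networks with bounded, unequal degrees, with $n_d$ and $n_t$ fixed. The worst-case energy $E$ satisfies

$$\log E-\frac2\alpha\log n-\frac12\log\log n\ \Longrightarrow\ X_{n_d,n_t},$$

with an explicit limit (Theorem 2). The paths responsible are longer than the shortest paths by a constant factor (Theorem 1). If we then let $n_t$ grow, with $n_d\le n_t$, then with probability tending to one

$$X_{n_d,n_t}=2\operatorname{arsinh}\Big(\frac1{\sigma\sqrt\alpha}\Big)\frac{n_t}{n_d}+O(\log n_t)$$

(Theorem 3). The number $\sigma$ compares the spread of the delays of different paths with the duration of the pulse carried by one path. A driver tells its targets apart through these delays. In regular networks the spread is negligible, and $E$ has order $n^{2/\alpha}(\log n)^{\lceil n_t/n_d\rceil-1/2}$ (Theorem 4).

Several ideas come from elsewhere. A Poisson process of best paths, with Gaussian marks and martingale factors at the ends, appears in first passage percolation with independent edge weights [10]. Our graph is unweighted, and the weight of a path is created by the network around it. The renewal argument follows the approach of Kesten [11], and the martingale is of Biggins' type [12]. Theorem 1 is analogous to the dimension drop for random walks on random trees and graphs [13], [14].

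## 2. Background

### 2.1 Energy of Target Control

As in [1], let $A$ be the adjacency matrix of an undirected, unweighted graph $\mathcal G$, with $-p$ on the diagonal. The dynamics are $\dot{\mathbf x}=A\mathbf x+B\mathbf u$, where the columns of $B$ are the unit vectors of the drivers. The impulse response from $u$ to $v$ is $g_{uv}(t)=(e^{At})_{vu}$, extended by zero for $t<0$. The output Gramian is the matrix indexed by the targets with entries

$$W_{vv'}(t_f)=\sum_{\text{drivers }u}\int_0^{t_f}g_{uv}(t)\,g_{uv'}(t)\,dt .$$

Displacing the targets by $\boldsymbol\beta$ costs $\boldsymbol\beta^TW^{-1}\boldsymbol\beta$. The worst-case energy is therefore $E(t_f)=1/\lambda_{\min}(W(t_f))$. We omit $t_f$ when it is infinite.

### 2.2 Random Networks

The following assumptions hold throughout.

* The degree distribution $(q_j)_{1\le j\le\Delta}$ has $q_\Delta>0$, mean $\bar d$, and $\nu=\sum_j j(j-1)q_j/\bar d>1$. It is *regular* if $q_\Delta=1$ and *heterogeneous* otherwise.
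* $\mathcal G$ is a uniform simple graph with given degrees. For some $c>0$ it has $nq_j+O(n^{1-c})$ nodes of degree $j$, and none if $q_j=0$.
* The parameter $p$ is fixed, and for some $\delta>0$ the event $\mathcal S=\{\lambda_{\max}(A)\le-\delta\}$ holds with high probability (w.h.p.).
* The drivers and targets, together called *terminals*, are distinct uniform nodes of the giant component. Their numbers do not depend on $n$.

Any $p>\Delta$ gives stability. Conversely, stability forces $\Delta<p^2$, so bounded degrees are unavoidable at fixed $p$.

We regard edges as pairs of labelled half-edges. By [15, Theorem 1], given any $n^{o(1)}$ revealed edges, two free half-edges at distinct, not yet adjacent nodes are paired with probability

$$\frac{1+O(n^{-c})}{n\bar d}.\tag{1}$$

Thus $\mathcal G$ looks locally like the branching tree $\mathbb T$ whose root has $j$ children with probability $q_j$, and whose other nodes have $j-1$ children with probability $jq_j/\bar d$. The fraction of nodes in the giant component tends in probability to the survival probability of $\mathbb T$. The distance between two terminals is $(1+o(1))\log n/\log\nu$ w.h.p. For both facts see [16].

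Positive constants $c,C$ may change from line to line. The *$j$-neighborhood* of a set consists of the edges with an endpoint at distance less than $j$ from it.

### 2.3 Response of a Single Path

Let $H$ be a graph with adjacency norm at most $p-\delta$. Its *resolvent at $x$* is the $(x,x)$ entry of $(s+p-\mathrm{Adj}_H)^{-1}$. This is an average of functions $1/(s+\lambda)$ with $\lambda\in[\delta,2p]$. At $s=0$ it lies in $[1/p,1/\delta]$ and increases when edges are added.

On the disc $|s|\le\delta/2$ the resolvent is bounded, and its real part is bounded away from zero. The expansion in closed walks shows that the $j$-neighborhood of $x$ determines it there up to $O(\rho^j)$, for some $\rho<1$.

Paths are always self-avoiding. On $\mathcal S$, grouping walks by their loop erasure gives the classical decomposition $g_{uv}=\sum_\gamma g_\gamma$ over paths $\gamma=(\gamma_0,\dots,\gamma_\ell)$ from $u$ to $v$. The Laplace transform of $g_\gamma$ is

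$$G_\gamma(s)=\frac{\det(s-A_{\mathcal G-\gamma})}{\det(s-A)}=\prod_{i=0}^{\ell}\big(\text{resolvent of }\mathcal G-\{\gamma_{i+1},\dots,\gamma_\ell\}\text{ at }\gamma_i\big).\tag{2}$$

Define the *gain*, *delay* and *spread* of $\gamma$ by

$$w=G_\gamma(0),\qquad Y=-(\log G_\gamma)'(0),\qquad V=(\log G_\gamma)''(0).$$

Each factor in (2) is the transform of a mixture of exponentials. Hence $V\asymp\ell$, and

$$|G_\gamma(i\omega)|\le w\Big(1+\frac{\omega^2}{4p^2}\Big)^{-(\ell+1)/2},\qquad G_\gamma(i\omega)=w\,e^{-i\omega Y-\omega^2V/2+O(\ell|\omega|^3)},$$

the latter for $|\omega|\le\delta/4$. Let $\varphi$ be the standard normal density. Plancherel's theorem gives

$$\|g_\gamma\|_2\le Cw\,\ell^{-1/4},\qquad \frac{\sqrt V}{w}\,g_\gamma(Y+\sqrt V\,\cdot)\to\varphi\ \text{ in }L^2\text{ as }\ell\to\infty,\tag{3}$$

uniformly over paths. A long path therefore carries a Gaussian pulse.

## 3. Infinite Random Tree

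### 3.1 The Energy Exponent

W.h.p. $\mathcal G$ contains a $\Delta$-regular tree of any fixed depth, so $2\sqrt{\Delta-1}\le p-\delta$. Section 2.3 thus applies to every tree with degrees at most $\Delta$.

Let $\mathcal Z$ consist of $0$ and the root resolvents of all trees with at most $\Delta-1$ children per node. With the supremum norm on $|s|\le\delta/2$, it is compact. Its elements are bounded by the resolvent $\kappa<1$ of the full $(\Delta-1)$-ary tree at $s=-\delta/2$.

For a path in a tree, the factors of (2) obey

$$z_i=\frac1{h_i-z_{i-1}},\tag{4}$$

where $h_i$ is $s+p$ minus the root resolvents of the side branches at the $i$th node. On $\mathcal Z$, one step of (4) contracts distances by $\kappa^2$. This has two consequences.

**(D1)** Altering the side branches at one node of the path, beyond depth $j\ge0$, changes $\log G_\gamma$ by $O(\rho^j)$.

**(D2)** Cutting an edge of the path gives two pieces whose gains multiply to the original gain, up to a bounded factor.

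Along a path in $\mathbb T$, the $h_i$ are independent copies of

$$h=s+p-\zeta_1-\dots-\zeta_{j-2}.$$

Here $j$ has law $j(j-1)q_j/(\bar d\nu)$, and the $\zeta_i$ are independent root resolvents of branches of $\mathbb T$. Run (4) from $z_0=0$ and put $w_a=\prod_{i=1}^a z_i(0)$. By (D2) and Fekete's lemma there is a function $\Lambda$ with

$$\nu^a\,\mathbb E\,w_a^\beta\asymp e^{a\Lambda(\beta)}\qquad(0\le\beta\le1).\tag{5}$$

It is continuous and strictly decreasing, because $1/p\le z_i(0)\le\kappa$. Also $\Lambda(0)=\log\nu>0$.

On $\mathcal S$, the average row sum of $-A^{-1}$ is at most $1/\delta$. Expanding in walks and passing to the local limit gives the same bound for the expected row sum at the root of $\mathbb T$. Thus $\sum_a\nu^a\mathbb Ew_a<\infty$, and $\Lambda(1)<0$. We define $\alpha\in(0,1)$ by

$$\Lambda(\alpha)=0.$$

### 3.2 Gains and Delays

There is a positive Lipschitz function $r$ on $[0,\kappa]$ with

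$$r(x)=\nu\,\mathbb E\Big[(h(0)-x)^{-\alpha}\,r\big(1/(h(0)-x)\big)\Big].\tag{6}$$

Indeed, the right side, renormalized at $0$, preserves the compact convex set of functions with $r(0)=1$ and $\operatorname{Lip}(\log r)\le\alpha\kappa/(1-\kappa^2)$. Schauder's theorem gives an eigenfunction, and (5) shows that its eigenvalue is $1$.

Write $r(z)$ for $r(z(0))$. Define the *tilted chain* on $\mathcal Z$, with expectation $\mathbb E^*_z$ and transition operator $Q$, by starting (4) at $z$ and giving $(h_1,\dots,h_a)$ the density

$$\nu^a\,\frac{r(z_a)}{r(z)}\prod_{i=1}^a z_i(0)^\alpha.\tag{7}$$

For two starting points, the ratio of these densities is $e^{O(\|z-z'\|)}$, uniformly in $a$. Hence

$$\operatorname{Lip}Q^af\le\kappa^{2a}\operatorname{Lip}f+C\operatorname{osc}f,\qquad \operatorname{osc}Q^af\le(1-c)\operatorname{osc}f+2\kappa^{2a}\operatorname{Lip}f.$$

For small $\varepsilon$, a power of $Q$ therefore contracts $\operatorname{osc}+\varepsilon\operatorname{Lip}$. So there is a unique stationary law $\varpi$, and $Q^af\to\varpi(f)$ exponentially in Lipschitz norm. With $\tilde f=\sum_{a\ge0}Q^a(f-\varpi(f))$,

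$$\sum_{i=1}^a\big(f(z_i)-\varpi(f)\big)=\sum_{i=1}^a\big(\tilde f(z_i)-Q\tilde f(z_{i-1})\big)+O(1).\tag{8}$$

The sum on the right is a martingale with bounded increments.

To normalize $r$, attach trees with root resolvents $z,z'$ to the two ends of a random path of $a$ nodes. The $\alpha$th moment of its gain, multiplied by $\nu^a$, is symmetric in $z,z'$. By (7) it tends to $r(z)r^*(z')$, where

$$r^*(z')=\int\big(1-z(0)z'(0)\big)^{-\alpha}\,r(z)^{-1}\,\varpi(dz).\tag{9}$$

So $r^*$ is a multiple of $r$, and we scale $r$ to make $r^*=r$.

For $z\neq0$ put $f_0(z)=-\log z(0)$, $f_1(z)=-(\log z)'(0)$ and $f_2(z)=(\log z)''(0)$. These are Lipschitz and lie between positive constants. Let $S_a,Y_a,V_a$ be their respective sums over $z_1,\dots,z_a$, and let $\chi_i=\varpi(f_i)$. The remaining constants in our results are

$$\theta=\frac1{\alpha\chi_0},\qquad \sigma^2=\lim_{a\to\infty}\frac{\operatorname{Var}^*(Y_a-\chi_1S_a/\chi_0)}{a\chi_2}.$$

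The limit exists by (8).

**Lemma 1.** *In the heterogeneous case, $\sigma>0$ and $\theta>1/\log\nu$.*

*Proof.* Consider the branch with degree $\Delta$ in its first $j$ generations and the smallest allowed degree afterwards. Let $\zeta^{(j)}$ be its root resolvent. Then $h^{(j)}=s+p-(\Delta-2)\zeta^{(j)}$ lies in the support of $h$. The one-step density in (7) is bounded below, so the corresponding fixed point $z^{(j)}$ of (4) lies in the support of $\varpi$. Since $z^{(j)}+1/z^{(j)}=h^{(j)}$,

$$f_0(z^{(j)})=\operatorname{arcosh}\frac{h^{(j)}(0)}2,\qquad f_1(z^{(j)})=\frac{(h^{(j)})'(0)}{\sqrt{h^{(j)}(0)^2-4}}.$$

The branches grow strictly with $j$, and $\Delta\ge3$. By the walk expansion, the first quantity strictly decreases and the second increases.

Suppose $\sigma=0$, and take $f=f_1-\chi_1f_0/\chi_0$ in (8). By continuity, the increments vanish on every transition within the support of $\varpi$. At the fixed points this says $f(z^{(j)})=0$ for all $j$, which contradicts the monotonicity above.

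Finally, the stationary one-step relative entropy of (7) is $\log\nu-\alpha\chi_0\ge0$. Equality would make the density equal to $1$ on the support. Then $\nu z^{(j)}(0)^\alpha=1$ for all $j$, which is again impossible. ∎

**Lemma 2.** *In the heterogeneous case, let $\Phi$ be bounded and Lipschitz on $\mathcal Z\times\mathbb R^3$, with compact support in its second argument. Let $\tau\sim N(0,\sigma^2)$. As $t\to\infty$, uniformly in $z$,*

$$\sum_{a\ge0}\mathbb E^*_z\,\Phi\Big(z_a,\,S_a-t,\,\frac{Y_a-\chi_1t/\chi_0}{\sqrt{\chi_2t/\chi_0}},\,\frac{V_a}{\chi_2t/\chi_0}\Big)\to\frac1{\chi_0}\iint\mathbb E\,\Phi(z',x,\tau,1)\,\varpi(dz')\,dx.$$

*Proof.* First let $\Phi$ depend only on its first two arguments, and call the sum $U(z,t)$. Only boundedly many terms are nonzero along a trajectory. So $U$ is bounded, and the comparison of densities above makes it Lipschitz. It satisfies

$$U(z,t)=\Phi(z,-t)+\mathbb E^*_zU(z_1,t-S_1).\tag{10}$$

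Let $U_\infty$ be a locally uniform limit of $U(z,t+t_k)$ with $t_k\to\infty$. For each $t$, the process $U_\infty(z_a,t-S_a)$ is a bounded martingale.

Put $x_j=f_0(z^{(j)})$. Almost surely, the sequence $(h_i)$ contains arbitrarily late and arbitrarily long runs that stay arbitrarily close to $h^{(j)}$. At the end of such a run, $z_a$ and $z_{a+1}$ are close to $z^{(j)}$, and $S_{a+1}-S_a$ is close to $x_j$. The martingales for $t$ and $t-x_j$ therefore have the same limit, so $U_\infty$ has period $x_j$.

The differences $x_j-x_{j+1}$ are nonzero and tend to zero. Thus $U_\infty$ does not depend on $t$. Being invariant under $Q$, it is constant. Integrating (10) against $\varpi(dz)\,dt$ over $t\le t_k$ gives, for large $k$,

$$\mathbb E^*_\varpi\int_{t_k-S_1}^{t_k}U(z_1,t)\,dt=\iint\Phi\,d\varpi\,dx .$$

This identifies the constant.

For general $\Phi$, stop when $S_a$ first exceeds $t-t^{1/4}$. By (8), this takes $(1+o(1))t/\chi_0$ steps in probability. The martingale central limit theorem and the maximal inequality show that the last two arguments then converge in law to $(\tau,1)$, along any sequence of starting points. They change by $o(1)$ during the remaining $O(t^{1/4})$ steps. Apply the first case from the stopping time. ∎

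By compactness, the convergence is uniform over families of $\Phi$ with common bounds on the supremum, Lipschitz constant and support.

### 3.3 The Weight of a Terminal

An *exit* at depth $b$ is an edge $e$ from a node $x$ at depth $b$ to a child. Remove the branch beyond $e$. Let $a_e$ be the gain of the path from the root to $x$, and let $z_e$ be the resolvent at $x$. Put

$$M_b=(\bar d\alpha\chi_0)^{-1/2}\,\mathbb E\Big[\sum_ea_e^\alpha r(z_e)\ \Big|\ \text{degrees up to depth }b\Big].$$

By (6), $M_b$ is a martingale. By (D1), $M_b\asymp\sum_ea_e^\alpha$. Let $\xi$ be its almost sure limit.

**Lemma 3.** *We have $\mathbb E\xi^2<\infty$ and $\mathbb P(\mathbb T\text{ survives},\ \xi\le\varepsilon)\le C\varepsilon^c$.*

*Proof.* Split pairs of exits at their last common node. Then (D1), (D2) and (5) give

$$\mathbb EM_b^2\le C\sum_j\nu^j\,\mathbb Ew_j^{2\alpha}\le C\sum_j\kappa^{\alpha j}<\infty.$$

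The same argument applies to a branch of $\mathbb T$. So for some $c_0>0$, the probability $y$ that a branch has $\liminf_b\sum_ea_e^\alpha\le c_0$ is less than $1$.

If some branch rooted in generation $j$ exceeds $c_0$, then $\xi\ge cp^{-\alpha j}$. Let $\phi_j$ be the generating function of the size of generation $j$. The probability that this generation is nonempty and has no such branch is $\phi_j(y)-\phi_j(0)$. This decays exponentially, because the extinction fixed point of a supercritical branching process is attracting. ∎

## 4. Competing Paths

Put

$$w_n=n^{-1/\alpha},\qquad T_n=\theta\chi_1\log n,\qquad D_n=\sqrt{\theta\chi_2\log n}.$$

These will be the gain, arrival time and duration of the response. The proofs also use

$$\ell_n=\lceil C_0\log n\rceil,\qquad R=\lceil C_0\log\log n\rceil,\qquad b=\lceil(\log\log n)^2\rceil.$$

Take $C_0$ so large that $\ell_n\rho^{R/2}\to0$ and that $\kappa^{\ell_n}$ and $(1-\delta/p)^{\ell_n}$ are at most $w_n^2$. On $\mathcal S$, the walk expansion shows that paths longer than $\ell_n$ have total gain $O(w_n^2)$. We discard them.

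In the proofs of this section, terminals are drawn from the whole graph. We condition on their membership in the giant component at the end.

### 4.1 Counting Paths

Suppose that a subgraph $H$ with $n^{o(1)}$ nodes has been revealed. An *excursion* is a path with both ends in $H$, but with no edge and no interior node in $H$.

Given excursions with disjoint interiors, reveal their $R$-neighborhood breadth first. A newly revealed edge is a *collision* if its far end has already been seen. Let $J$ be the number of collisions. Let $w_i^\flat$ be the gain of the interior of the $i$th excursion, computed in the tree formed by that interior and the new nodes discovered from it. An empty interior has gain $1$.

**Lemma 4.** *Prescribe the end half-edges of $j$ excursions and their numbers $a_i$ of interior nodes, with $\sum_i(a_i+1)\le\ell_n$. For nondecreasing functions $\Phi_i\ge0$, summing over all such families gives*

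$$\mathbb E\Big[\sum n^{J/2}\prod_i\Phi_i(w_i^\flat)\ \Big|\ H\Big]\le2\prod_i\frac{\nu^{a_i}\,\mathbb E\,\Phi_i(w_{a_i})}{n\bar d}.$$

*Proof.* Use (1) to count families with given interior degrees. Up to a factor $1+o(1)$, each excursion contributes at most $1/(n\bar d)$, and each interior node of degree $d$ contributes $d(d-1)q_d/\bar d$.

During the exploration, complete the current trees with independent branches of $\mathbb T$ at every half-edge that is unexplored or used by a collision. Track $n^{J/2}$ times the expectation of $\prod_i\Phi_i$ in these completed trees.

A step that finds a new node has the law of $\mathbb T$ up to a factor $1+O(n^{-c})$. A collision has probability at most $n^{-1+o(1)}$ and multiplies the tracked quantity by $n^{1/2}$. So each step multiplies its mean by at most $1+O(n^{-c})$. There are $(\log n)^{O(1)}$ steps, and completing a tree only increases the gain. ∎

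Apply this with $H=\{u,v\}$. On $\mathcal S$, deleting an edge changes each determinant in (2), at $s=0$, by a bounded factor. Indeed, it is a bounded rank-two perturbation between matrices with bounded inverses. Delete the collisions and the two end edges of $\gamma$. Locality then gives $w(\gamma)\le C^{J+1}w^\flat$.

Also, (7) gives $\sum_a\nu^a\,\mathbb P(i\le-\log w_a<i+1)\le Ce^{\alpha i}$. Write $\mathbb E'$ for expectation restricted to $\mathcal S$. For paths from $u$ to $v$, Lemma 4 now yields

$$\mathbb E'\sum_\gamma\min(w,y)\le\frac{Cy^{1-\alpha}}n\qquad(0<y\le1),\tag{11}$$

$$\mathbb E'\sum_{\gamma\text{ of length }\ell}w^\beta\le\frac{Ce^{\ell\Lambda(\beta)}}n\qquad(0\le\beta\le1),\tag{12}$$

$$\mathbb E'\sum_\gamma w^\alpha\mathbf 1_{\{J\ge1\}}\le n^{-1-c}.\tag{13}$$

### 4.2 The Length of the Relevant Paths

**Theorem 1.** *Under the assumptions of Section 2.2, for each $\varepsilon>0$ there is $c>0$ such that w.h.p. the following holds. The paths between two terminals whose length differs from $\theta\log n$ by more than $\varepsilon\log n$ have total gain at most $n^{-1/\alpha-c}$. Their total response obeys the same bound in $L^2$. In the heterogeneous case, for small $\varepsilon$, they include all shortest paths.*

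*Proof.* By (7), (8) and Azuma's inequality, $\Lambda(\alpha-x)\le\chi_0x+Cx^2$. Take $x$ small, positive for the short paths and negative for the long ones. For either class, subadditivity of $y^{\alpha-x}$ and (12) give

$$\mathbb E'\Big(\sum w\Big)^{\alpha-x}\le w_n^{\alpha-x}\,n^{-\varepsilon\chi_0|x|+O(x^2)+o(1)}.$$

Markov's inequality and (3) prove the two bounds. The last assertion follows from Lemma 1. ∎

### 4.3 The Poisson Limit

For each driver $u$ and target $v$, let $P_1^{uv}<P_2^{uv}<\cdots$ be a unit-rate Poisson process, and let $\tau_i^{uv}\sim N(0,\sigma^2)$. For each terminal $x$, let $\xi_x$ have the law of $\xi$ given $\xi>0$. All these objects are independent.

**Proposition 1.** *(a) In the heterogeneous case, mark each path by $(w/w_n,\ (Y-T_n)/D_n,\ V/D_n^2)$. Jointly over $u,v$, the marks converge in law to the point processes*

$$\Big\{\big((\xi_u\xi_v/P_i^{uv})^{1/\alpha},\ \tau_i^{uv},\ 1\big)\Big\}_{i\ge1},$$

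*when the first coordinate is restricted to any compact interval in $(0,\infty)$.*

*(b) In the $d$-regular case, let $L=\lfloor\log_{d-1}n\rfloor$ and take a subsequence on which $(d-1)^L/n$ converges. Jointly over $u,v$ and finitely many $j$, the numbers of paths of length $L+j$ converge to independent Poisson variables with means $\lim d(d-1)^{L+j-1}/n$.*

*Proof.* **Step 1: reduction to clean paths.** Reveal the union $\mathcal B$ of the $b$-neighborhoods of the terminals. By (1), these balls agree w.h.p. with independent copies of $\mathbb T$. We condition on them and may assume that their values $M_b$ converge.

Let $\tilde w(\gamma)$ be the gain of a lift of $\gamma$ to the universal covering tree of $\mathcal G$. This is defined even off $\mathcal S$. Fix $\varepsilon>0$, and call a driver–target path *heavy* if $\tilde w\ge\varepsilon w_n$. Call it *clean* if it has exactly one excursion from $\mathcal B$ and $J=0$. The $R$-neighborhood of that excursion is its *tube*.

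Let $H\supseteq\mathcal B$ be a revealed graph with $n^{o(1)}$ nodes and bounded cycle rank. A path with $j$ excursions has $j+1$ segments in $H$. Let $\hat w\le C$ be the supremum of the value $\tilde w$ of a segment over all completions of $H$. By (D1) and (D2),

$$\tilde w(\gamma)\le C^{J+j}\prod_iw_i^\flat\prod_{\text{segments}}\hat w .$$

Apply Lemma 4 and Markov's inequality with the power $\alpha$. There are $n^{o(1)}$ possible segments, so the expected number of heavy paths with $j$ excursions is at most $n(n^{-1+o(1)})^j$. The sum over $j\ge2$ tends to zero.

For $j=1$, with first segment in a set $\mathcal A$ and last segment in a set $\mathcal A'$, the expected number is at most

$$C\log n\,\Big(\sum_{\mathcal A}\hat w^\alpha\Big)\Big(\sum_{\mathcal A'}\hat w^\alpha\Big).\tag{14}$$

Requiring $J\ge1$ gives an additional factor $n^{-1/4}$. When $H=\mathcal B$, both sums are $O(M_b)$. Hence w.h.p. every heavy path is clean.

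By (13), w.h.p. every path with true gain at least $2\varepsilon w_n$ has a tree as its $R$-neighborhood, and so is heavy. For a clean path, the $R/2$-neighborhood of each node lies in the forest formed by $\mathcal B$ and the tube. On $\mathcal S$, its marks in $\mathcal G$, in the cover and in this forest therefore agree up to $o(1)$ in the range considered. We use the marks in the forest from now on.

**Step 2: moments for disjoint tubes.** Let $f$ be a bounded Lipschitz function of the mark, vanishing unless the first coordinate lies in $[2\varepsilon,1/\varepsilon]$. Fix exits $e,e'$ of the balls of $u,v$. By (1), the expected sum of $f$ over clean paths through these exits is asymptotic to

$$\frac1{n\bar d}\sum_a\nu^a\,\mathbb Ef.$$

Here the excursion has $a$ interior nodes, and all unrevealed branches are independent branches of $\mathbb T$. Its path has gain

$$\frac{a_e\,a_{e'}\,e^{-S_a}}{1-z_a(0)z_{e'}(0)},$$

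where the chain (4) starts at $z_e$.

Change measure by (7), and apply Lemma 2 with $t=\log(a_ea_{e'}/w_n)=\alpha^{-1}\log n-O(b)$. The two balls contribute only $O(b)=o(D_n)$ to the delay and spread. Using (9), we obtain, uniformly in the exits,

$$\frac{\mathbb E[a_e^\alpha r(z_e)\mid\mathcal B]\ \mathbb E[a_{e'}^\alpha r(z_{e'})\mid\mathcal B]}{\bar d\alpha\chi_0}\,\big(I(f)+o(1)\big),\qquad I(f)=\int_0^\infty\mathbb Ef(x,\tau,1)\,\frac{\alpha\,dx}{x^{\alpha+1}}.$$

The sum over exits tends to $\xi_u\xi_vI(f)$.

Now count ordered $k$-tuples of clean paths with node-disjoint tubes, for fixed $k$. The same calculation factorizes, with the restriction that the exits are more than $2R$ apart. The omitted choices contribute $O(\Delta^{2R}\kappa^{\alpha b})=o(1)$. These moments thus converge to the products of the first moments.

**Step 3: absence of clusters.** Condition on the tubes of one such $k$-tuple. Reveal the $2R$-neighborhood of its excursions, and call its node set $U$. With probability $1-o(1)$ there is no collision. The revealed graph $H$ then has cycle rank at most $k$, and $|U|=(\log n)^{O(1)}$.

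We claim that no other heavy path meets $U$, with probability $1-o(1)$ uniformly in the tuple. Paths with two or more excursions from $H$ were excluded in Step 1.

Each of the $k$ given excursions has gain at most $Cp^{2b}w_n/\varepsilon=w_nn^{o(1)}$. A path containing two of them is not heavy. So the only heavy paths inside $H$ are the given ones.

It remains to consider one excursion from $H$. A segment that starts at a terminal and meets $U$ either contains a whole given excursion, or has length at least $b-2R$ and ends within distance $2R$ of $U$. Over these segments,

$$\sum\hat w^\alpha\le n^{-1+o(1)}+(\log n)^{O(1)}\kappa^{\alpha(b-2R)}=o(1/\log n).$$

The segments that avoid $U$ run from a terminal to an exit of its ball, and their sum is $O(1)$. Now (14) proves the claim.

**Step 4: conclusion.** Call a clean path with first mark in $[2\varepsilon,1/\varepsilon]$ *isolated* if no other heavy path comes within $2R$ of its excursion. Distinct isolated paths have disjoint tubes. By Step 3, the tuples of Step 2 that contain a non-isolated path contribute $o(1)$ in expectation.

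The factorial moment measures of the isolated paths therefore converge to those of independent Poisson processes with intensities $\xi_u\xi_vI$. This implies convergence in law. The case $k=1$ shows that w.h.p. no path is lost by requiring isolation. Since $\varepsilon$ is arbitrary, the convergence holds on every compact interval.

By Lemma 3 and the size of the giant component, a terminal belongs to that component exactly when its $\xi$ is positive, up to probability $o(1)$. Conditioning on this proves (a).

For (b), the gain $\tilde w$ depends only on the length, which we use as the mark. Each ball has $d(d-1)^b$ exits. In Step 2, each pair of exits contributes $(1+o(1))(d-1)^{\ell-2b-1}/(nd)$ paths of length $\ell$. The other steps did not use heterogeneity. ∎

## 5. Multiple Drivers and Multiple Targets

### 5.1 The Law of the Energy

Define

$$F_{uv}(y)=\sum_{i\ge1}\Big(\frac{\xi_u\xi_v}{P_i^{uv}}\Big)^{1/\alpha}\varphi(y-\tau_i^{uv}),\qquad \Gamma_{vv'}(y)=\sum_u\int_{-\infty}^yF_{uv}F_{uv'}.$$

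The series converges because $\alpha<1$.

**Theorem 2.** *Under the assumptions of Section 2.2, let the degrees be heterogeneous. Jointly over drivers and targets,*

$$n^{1/\alpha}D_n\,g_{uv}(T_n+D_n\,\cdot)\ \Longrightarrow\ F_{uv}\quad\text{in }L^2(\mathbb R).$$

*If $(t_f-T_n)/D_n\to y\in(-\infty,\infty]$, which includes $t_f=\infty$, then*

$$n^{2/\alpha}D_n\,W(t_f)\Longrightarrow\Gamma(y),\qquad \frac{E(t_f)}{n^{2/\alpha}D_n}\Longrightarrow\frac1{\lambda_{\min}(\Gamma(y))}.$$

*The matrix $\Gamma(y)$ is almost surely positive definite.*

*Proof.* By (11), the probability of a gain above $w_n/\varepsilon$ is at most $C\varepsilon^\alpha+o(1)$. The gains below $\varepsilon w_n$ have expected sum at most $C\varepsilon^{1-\alpha}w_n$ on $\mathcal S$.

W.h.p. all driver–target paths have length at least $c\log n$. By (3), the rescaled response of a path then has norm at most $Cw/w_n$. For the paths with gain between $\varepsilon w_n$ and $w_n/\varepsilon$, Proposition 1 and (3) give convergence to the corresponding part of $F_{uv}$. Letting $\varepsilon\to0$ proves convergence of the responses, and hence of the Gramian.

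For positivity, fix one driver $u$. The functions $F_{uv}$ are analytic, so a linear relation among them on any interval holds on $\mathbb R$. Taking Fourier transforms gives the same relation among the atomic measures that are convolved with $\varphi$. Since $\sigma>0$, these nonzero measures almost surely have disjoint sets of atoms. The relation is therefore trivial. ∎

Applying the theorem to two disjoint sets of terminals gives independent limits. By a second moment calculation, the distribution over terminal choices *within one sampled network* converges in probability to the same law.

For one driver and one target, $\log E-\frac2\alpha\log n-\log D_n$ converges in law to

$$-\frac2\alpha\log\xi_u-\frac2\alpha\log\xi_v-\log\sum_{i,j}\frac{e^{-(\tau_i-\tau_j)^2/4}}{2\sqrt\pi\,(P_iP_j)^{1/\alpha}}.$$

The variation thus has three independent sources: the surroundings of the driver, the surroundings of the target, and the strongest connecting paths. None of them averages out as $n$ grows. By Theorem 1, an energy computed from the response of the shortest paths alone is too large by a power of $n$.

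Shorter control times can be treated by varying $p$. Write $\alpha(p)$ to show the dependence.

**Corollary 1.** *In the setting of Theorem 2, for each fixed $m>0$,*

$$\frac{\log E(m\log n)}{\log n}\to2\max_{s\ge0}\Big(\frac1{\alpha(p+s)}-sm\Big)\quad\text{in probability}.$$

*Proof.* We have $g^{(p)}(t)=e^{st}g^{(p+s)}(t)$. Hence $W^{(p)}(t_f)\preceq e^{2st_f}W^{(p+s)}(\infty)$, which gives the lower bound for every $s$.

Put $\mu(p)=\theta\chi_1$. If $m>\mu(p)$, Theorem 2 gives equality at $s=0$.

The function $\mu$ is continuous. Indeed, limit points of $(\alpha,r/r(0),\varpi)$ exist by compactness and solve the defining equations. These have unique solutions, since a ratio of two solutions of (6) is invariant under $Q$. As $p\to\infty$, we have $\alpha\sim\log\nu/\log p$, $\chi_0\sim\log p$ and $\chi_1=O(1/p)$, so $\mu\to0$.

If $m\le\mu(p)$, we may therefore choose $s$ with $\mu(p+s)=m$. Keep only the interval $[t_f-D_n,t_f]$ in the Gramian, with $D_n$ computed at $p+s$. On it, $e^{2st}=n^{2sm+o(1)}$. The limiting Gramian of this interval is positive definite by the proof of Theorem 2. This gives the matching upper bound. ∎

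### 5.2 Scaling with the Number of Targets

**Theorem 3.** *Let $\Gamma=\Gamma(\infty)$ be the limiting Gramian in Theorem 2, and put*

$$\eta=2\operatorname{arsinh}\frac1{\sigma\sqrt\alpha}.$$

*There is a constant $C$ such that, as $n_t\to\infty$, uniformly over $1\le n_d\le n_t$,*

$$\mathbb P\Big(\Big|\log\frac1{\lambda_{\min}(\Gamma)}-\eta\,\frac{n_t}{n_d}\Big|\le C\log n_t\Big)\to1.$$

*Proof.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and define $Kf=\varphi*(\varphi_\sigma^{1/\alpha}f)$ on $L^2(\mathbb R)$. The kernel of $K^*K$ is proportional to

$$\exp\Big(-\frac{x^2+x'^2}{2\alpha\sigma^2}-\frac{(x-x')^2}4\Big).$$

Mehler's formula for the orthonormal Hermite functions $H_j$ reads

$$\sum_{j\ge0}e^{-\eta j}H_j(x)H_j(x')\ \propto\ \exp\Big(-\frac{(x^2+x'^2)\cosh\eta-2xx'}{2\sinh\eta}\Big).$$

Our $\eta$ satisfies $\cosh\eta=1+2/(\alpha\sigma^2)$. So $K^*K$ has eigenvalues $\lambda_j=\lambda_0e^{-\eta j}$, with dilated Hermite functions $\psi_j$ as orthonormal eigenfunctions. Since $K^*$ is injective, the functions $K\psi_j/\sqrt{\lambda_j}$ form an orthonormal basis. Expanding $F_{uv}$ in it gives

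$$\Gamma_{vv'}=(\xi_v\xi_{v'})^{1/\alpha}\sum_{u,j}\xi_u^{2/\alpha}\lambda_jX_{v,uj}X_{v',uj},\qquad X_{v,uj}=\sum_i\frac{\psi_j(\tau_i^{uv})}{\big(P_i^{uv}\varphi_\sigma(\tau_i^{uv})\big)^{1/\alpha}}.\tag{15}$$

Replace $\psi_j$ in the last sum by a function $\psi$. By Campbell's formula, the result is an $\alpha$-stable variable whose characteristic function has modulus $\exp(-c|\omega|^\alpha\int|\psi|^\alpha)$. Its tail at $y$ is at most $Cy^{-\alpha}\int|\psi|^\alpha$, and its density is at most $C(\int|\psi|^\alpha)^{-1/\alpha}$.

Put $k=\lceil n_t/n_d\rceil$. Hermite functions are uniformly bounded, and $\int(1+x^2)^N\psi_j^2\le C_N(1+j)^N$ for each $N$. Hölder's inequality gives $\int|\psi_j|^\alpha\le C(1+j)^C$. For a unit combination $\psi$ of $\psi_0,\dots,\psi_{k-1}$,

$$\int|\psi|^\alpha\ge\|\psi\|_\infty^{\alpha-2}\ge c/k.\tag{16}$$

By Lemma 3 and union bounds, with probability tending to one all $\xi_x$ lie in $[n_t^{-C},n_t^C]$, and all $|X_{v,uj}|$ are at most $(n_t(1+j))^C$.

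There are fewer than $n_t$ columns with $j<k-1$. Some unit vector annihilates their contribution to (15), so

$$\lambda_{\min}(\Gamma)\le n_t^Ce^{-\eta k}.$$

For the other direction, choose $n_t$ columns of $X$ with $j<k$. The rows of this square matrix are independent. Condition on all rows but one, and choose a unit vector orthogonal to them. Its block for some driver has norm at least $n_d^{-1/2}$. The blocks of the remaining row are independent, so by (16) its inner product with this vector has density at most $n_t^C$.

With probability tending to one, every row is thus at distance at least $n_t^{-C-2}$ from the span of the others. The smallest singular value is then at least $n_t^{-C-3}$. After enlarging $C$, (15) gives $\lambda_{\min}(\Gamma)\ge n_t^{-C}e^{-\eta k}$. ∎

### 5.3 Regular Networks

For degree $d\ge3$, every branch has root resolvent

$$\zeta(s)=\frac2{s+p+\sqrt{(s+p)^2-4(d-1)}}.$$

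Stability means $p>d$, and $1/\alpha=\log(1/\zeta(0))/\log(d-1)$.

**Theorem 4.** *For a random $d$-regular network with $d\ge3$, $p>d$, and fixed numbers of random drivers and targets, the ratio*

$$\frac{E}{n^{2/\alpha}(\log n)^{\lceil n_t/n_d\rceil-1/2}}$$

*and its reciprocal are bounded in probability.*

*Proof.* It suffices to work along a subsequence as in Proposition 1(b). Let $N_{uv}(\ell)$ count non-backtracking walks of length $\ell$. Lifting to the covering tree shows that $g_{uv}$ has Laplace transform

$$\frac{\zeta}{1-\zeta^2}\,\zeta^L\,\Psi_{uv}(\zeta),\qquad \Psi_{uv}(x)=\sum_jN_{uv}(L+j)\,x^j.$$

Since $v$ is uniform, $\mathbb EN_{uv}(L+j)\le C(d-1)^j$. By (1), a random non-backtracking walk of length $O(L)$ meets itself with probability $O(L^2/n)$. So Proposition 1(b) also applies to $N_{uv}$.

Put $x_0=\zeta(0)$ and choose $x_0<x_1<1/(d-1)$. Outside an event of arbitrarily small probability, there is a constant $j_0$ such that all $x^{j_0}\Psi_{uv}(x)$ are analytic and bounded by a constant on $|x|\le x_1$.

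Put $k=\lceil n_t/n_d\rceil$. For a unit vector $\boldsymbol\beta$, let $c_{uj}$ be the Taylor coefficients of $x^{j_0}\sum_v\beta_v\Psi_{uv}(x)$ at $x_0$. Plancherel's theorem gives

$$c\sum_{u,\,j<k}\frac{c_{uj}^2}{L^j}-\frac C{L^k}\ \le\ \frac{\sqrt L}{x_0^{2L}}\,\boldsymbol\beta^TW\boldsymbol\beta\ \le\ C\sum_{u,\,j<k}\frac{c_{uj}^2}{L^j}+\frac C{L^k}.\tag{17}$$

For the upper bound, use $|\zeta(i\omega)/x_0|^2\le(1+\omega^2/4p^2)^{-1}$ and the Taylor remainder $O(|\omega|^k)$. For the lower bound, integrate only over $|\omega|\le L^{-1/2}$, where $|\zeta/x_0|^{2L}\ge c$. After rescaling $\omega$, the functions $(\sqrt L(\zeta-x_0))^j$ with $j<k$ converge uniformly to linearly independent monomials, because $\zeta'(0)\ne0$.

As $n_d(k-1)<n_t$, some $\boldsymbol\beta$ makes $c_{uj}=0$ for all $j<k-1$. Hence $\lambda_{\min}(W)\le Cx_0^{2L}L^{1/2-k}$.

For the reverse inequality, consider the $n_t\times n_dk$ matrix of derivatives $\Psi_{uv}^{(j)}(x_0)$, $j<k$. By Proposition 1(b) and the first moment bound, it converges in law to the same matrix built from independent Poisson counts. The rows of the limit are independent.

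A nonzero linear functional of a row is a sum of these counts with coefficients $x_0^jQ_u(j)$, where the polynomials $Q_u$ are not all zero. Its Lévy measure is infinite, so its law has no atoms [17, Theorem 27.4]. Exposing the rows in turn shows that the limit has rank $n_t$ almost surely.

Multiplication by $x^{j_0}$ acts invertibly on the first $k$ Taylor coefficients. So, outside another event of arbitrarily small probability, $\sum_{u,j<k}c_{uj}^2\ge c$ for all unit $\boldsymbol\beta$. Now (17) gives $\lambda_{\min}(W)\ge cx_0^{2L}L^{1/2-k}$. Finally, $x_0^{2L}\asymp n^{-2/\alpha}$. ∎

## 6. Conclusion

For stable heterogeneous random networks of bounded degree, we have found the limiting distribution of the control energy for any fixed numbers of drivers and targets. The longer paths suspected in [1] carry almost all of the response once the network is large. Their gains set the power of $n$, and the spread of their delays sets the exponential cost of additional targets. In regular networks, each additional target per driver costs a factor of order $\log n$.

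These results are asymptotic, and they do not rule out the usefulness of distance estimates at the sizes simulated in [1]. Theorem 3 takes $n\to\infty$ before $n_t\to\infty$. Target sets that grow at a prescribed rate with $n$, and unbounded degrees with growing regulation, are not covered.
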